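# Weighted Gossip on Infinite Networks: Vanishing Weights and False Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a finite connected network, Weighted Gossip computes the average under every stationary ergodic schedule with positive diagonals. We ask whether this survives when the number of nodes is infinite. We consider translation-invariant ergodic networks in $\mathbb R^d$, with stationary, local, strongly connected updates and positive diagonals. Either the weights at a typical node vanish on time average, or the estimates converge in probability to the spatial average. If the initial values are i.i.d. and independent of the network and schedule, the nodes with an inaccurate estimate hold a vanishing share of the weight in both cases. Vanishing weights can nevertheless break the algorithm. With one fixed matrix on a planar tree, and values that depend on position, all nodes reach consensus on a wrong value. With a mixing schedule on the line and i.i.d. values, the estimate of a node converges in law to a single measurement. Neither failure is possible with doubly stochastic matrices.**

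## I. Introduction

Bénézit, Blondel, Thiran, Tsitsiklis and Vetterli [1] showed that distributed averaging does not need doubly stochastic matrices. Each node keeps a sum and a weight, both are diffused by the same stochastic matrices, and their ratio estimates the average. The convergence theorem of [1] asks only for a stationary ergodic schedule with positive diagonals and an irreducible mean.

None of these hypotheses mentions the number $n$ of nodes. It is therefore natural to ask whether the theorem holds for $n=\infty$. The question matters for finite networks too. If a large field of sensors is statistically homogeneous, a moderate neighborhood already has nearly the right average. A node should then reach a fixed accuracy in a time that does not depend on $n$, and the infinite network is the test of this.

We find that dropping double stochasticity has a cost which no finite limit theorem can reveal. The total weight is conserved, but it can gather on an ever sparser set of nodes. We then say that the weights *vanish*, and otherwise that they *persist*. Under the homogeneity, connectivity and locality assumptions of Section III, the outcomes are as follows.

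| | Weights persist | Weights vanish, i.i.d. values | Weights vanish, general values |
|---|---|---|---|
| Estimates tend to the average in probability | always (Th. 4.1) | can fail (Th. 5.2) | can fail (Th. 5.1a) |
| Error weighted by the weights tends to 0 | always (Th. 4.1) | always (Th. 4.2) | can fail (Th. 5.1b) |

Here "i.i.d." includes independence from the network and the schedule. We also show that on $\mathbb Z^d$, with nearest-neighbor fractions bounded below and i.i.d. values, the error at a node tends to zero on time average even if the weights vanish (Th. 4.3).

Section II reviews earlier work and Section III defines the model. Section IV proves the convergence theorems, and Section V constructs the two failures. Section VI applies the results to One-Way Averaging, the routing algorithm of [1].

## II. Background on Gossip and Infinite Networks

Weighted Gossip generalizes the push-sum protocol of Kempe et al. [2]. We write vectors as rows. Given stochastic matrices $D(t)$, let $P(s,t)=D(s)\cdots D(t)$, with $P(t+1,t)=I$, and let $P(t)=P(1,t)$. The sums, weights and estimates are
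$$s(t)=x(0)P(t),\qquad \omega(t)=\mathbf 1P(t),\qquad x_i(t)=s_i(t)/\omega_i(t).$$

It is proved in [1, Th. 3.1] that a consensus can only be on the average, and in [1, Th. 4.1] that a consensus is reached. The second proof waits for a block of rounds whose product has only positive entries, and no such block exists on an infinite network with hops of bounded length. Later work has relaxed stationarity [3], identified the almost sure rate [4] and weakened the conditions on the matrices [5], always for finite $n$.

On infinite graphs, Häggström [6] studied pairwise averaging on the line. Gantert and Vilkas [7] proved $L^2$ convergence on every connected graph of bounded degree, for Poisson clocks and i.i.d. values of finite variance. These updates are doubly stochastic. Our networks have to be homogeneous, but the schedule and the values may be dependent.

For homogeneous lattice dynamics with independent updates, the weights alone form a well-studied linear system. Its equilibria have been obtained by second moments [8], [9]. We need no independence in Theorem 4.1. To our knowledge, the behavior of the ratio $s/\omega$ under general stationary schedules on infinite networks has not been determined before.

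Several of our tools come from random walks in random environments:

- invariant densities for the environment seen from the walker [10], [11];
- the entropy method [12], [13];
- the subadditive argument for quenched large deviations [14];
- the use of stationary trees to build counterexamples [15].

## III. Weighted Gossip on Infinite Networks

The nodes form a random locally finite set $V\subset\mathbb R^d$. The schedule $\{D(t)\}_{t\in\mathbb Z}$ consists of stochastic matrices indexed by $V$. Let $C=[0,1)^d$.

*Assumption 1 (Space):* The law of $(V,\{D(t)\},x(0))$ is invariant and ergodic under translations by $\mathbb Z^d$. Moreover $0<\mathbb E|V\cap C|<\infty$ and $\mathbb E\sum_{i\in V\cap C}|x_i(0)|<\infty$.

*Assumption 2 (Time):* Given $V$, the sequence $\{D(t)\}$ is stationary and has positive diagonals. Almost surely, the pairs $(i,j)$ such that $D_{ij}(t)>0$ for some $t$ form a strongly connected graph.

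If the schedule is ergodic given $V$, the last condition is the irreducibility of $\mathbb E[D\mid V]$, as in [1].

A *field* $g=(g_i)_{i\in V}$ is a measurable function of the data that commutes with translations. Its mean at a typical node is
$$\langle g\rangle=\frac{\mathbb E\sum_{i\in V\cap C}g_i}{\mathbb E|V\cap C|}.$$
We set $x_{ave}=\langle x(0)\rangle$. By the ergodic theorem, this is the limit of the averages over large cubes. Convergence *in probability* refers to the probability measure with expectation $\langle\cdot\rangle$. It is equivalent to convergence in probability uniformly over the nodes of any bounded region.

*Assumption 3 (Locality):* $\sum_{j:|j-i|>t^2}P_{ij}(t)\to0$ in probability.

This holds whenever hops have bounded length. We say that the values are *i.i.d.* if, given the network and the schedule, they are independent with one fixed integrable law.

*Lemma 3.1 (Conservation):* If an array $F_{ij}\ge0$ commutes with translations, then the fields $\sum_jF_{ij}$ and $\sum_jF_{ji}$ have the same mean. Hence, for every integrable field $g$ and every stochastic matrix $M$ that commutes with translations,
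$$\langle gM\rangle=\langle g\rangle,\qquad \langle|gM|\rangle\le\langle|g|\rangle. \tag{1}$$

*Proof:* For $z\in\mathbb Z^d$, invariance gives
$$\mathbb E\sum_{i\in C,\,j\in C+z}F_{ij}=\mathbb E\sum_{i\in C-z,\,j\in C}F_{ij}.$$
Sum over $z$. For (1), take $F_{ij}=g_i^{\pm}M_{ij}$. ■

In particular, sums and weights are finite, and $\langle\omega(t)\rangle=1$. The weights *vanish* if
$$\frac1T\sum_{t=1}^T\langle\min(\omega(t),1)\rangle\to0,$$
and they *persist* otherwise. The *weighted error* is
$$e(t)=\langle\,\omega(t)\,|x(t)-x_{ave}|\,\rangle=\langle|(x(0)-x_{ave}\mathbf 1)P(t)|\rangle .$$
It is non-increasing by (1). Nodes whose error exceeds $\varepsilon$ hold a share at most $e(t)/\varepsilon$ of the weight.

If a field $g$ depends only on the network and the schedule, $g[t]$ denotes its value on the shifted schedule $\{D(t+\cdot)\}$. It has the same law as $g$.

## IV. Convergence

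*Theorem 4.1 (Main Theorem):* Under Assumptions 1–3, suppose that the weights persist. Then there is a strictly positive field $\pi$ such that $\langle|\omega(t)-\pi[t]|\rangle\to0$. Moreover $e(t)\to0$, and $x(t)\to x_{ave}$ in probability.

With doubly stochastic matrices $\omega(t)=\mathbf 1$, so the estimates always converge in $L^1$. The values are allowed to depend on the network and on the schedule.

The proof has three steps. Persistence yields a stationary system of weights (Lemma 4.1). Stationary weights force weak ergodicity (Lemma 4.2). Weak ergodicity erases every field of mean zero (Lemma 4.3).

*Lemma 4.1 (Stationary weights):* If the weights persist, there is a field $\pi>0$, depending only on the network and the schedule, with $\langle\pi\rangle=1$ and $\pi[t]=\pi[t-1]D(t)$ for all $t$.

*Proof:* Let $\mathcal Lg=g[-1]D(0)$. By (1), $\mathcal L$ is a positive contraction of $L^1$ that preserves means. Also $(\mathcal L^t\mathbf 1)[t]=\omega(t)$. Put $a_T=\frac1T\sum_{t=1}^T\mathcal L^t\mathbf 1$. Then $\langle a_T\rangle=1$ and $\langle|\mathcal La_T-a_T|\rangle\le2/T$. By persistence and concavity, $\langle\min(a_T,1)\rangle\ge\delta>0$ along a sequence $T\to\infty$.

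Komlós's theorem [16] states that an $L^1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere to an integrable limit. Applied to our sequence, it gives means $b_k\to\pi$. Concavity and bounded convergence give $\langle\min(\pi,1)\rangle\ge\delta$.

Since $\langle|\mathcal Lb_k-b_k|\rangle\to0$, a subsequence of $\mathcal Lb_k$ tends to $\pi$ almost everywhere. Fatou's lemma gives $\mathcal L\pi\le\pi$. Both sides have the same finite mean, so $\mathcal L\pi=\pi$. Normalize $\pi$ to have mean 1.

By ergodicity, almost surely some node has $\pi_i>0$. Given $V$, each sequence $\mathbf 1\{\pi_i[t]>0\}$ is stationary. It is non-decreasing because diagonals are positive, so it is constant. The support of $\pi[t]$ is thus a fixed nonempty set which no link leaves. By connectivity it equals $V$. ■

*Lemma 4.2 (Weak ergodicity):* If the weights persist, then almost surely $\|P_{i\cdot}(t)-P_{j\cdot}(t)\|_1\to0$ for all $i,j\in V$.

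*Proof:* Let $X_0\in C$ be a typical node biased by $\pi$, and let $X_t$ move according to $D(t)$. Call the resulting law $\mathbb Q$. Lemmas 3.1 and 4.1 show that, for every field $g\ge0$ of the network and the schedule,
$$\mathbb E_{\mathbb Q}\,g_{X_m}[m]=\langle\pi[m]\,g[m]\rangle=\langle\pi g\rangle. \tag{2}$$

For $1\le m\le t$ define
$$r_m=\frac{P_{X_{m-1}X_t}(m,t)}{P_{X_mX_t}(m+1,t)} .$$
The product of the $r_m$ is $P_{X_0X_t}(t)$. Since $2(1-\sqrt r)\le\min(2,-\log r)$,
$$\sum_{m=1}^t2(1-\sqrt{r_m})\le\min\big(2t,\,-\log P_{X_0X_t}(t)\big). \tag{3}$$

We claim that the right side has mean $o(t)$. Let $n_t$ be the number of nodes within distance $t^2$ of $C$. Given the data and $X_0$, the event
$$\{|X_t-X_0|\le t^2,\ P_{X_0X_t}(t)<e^{-\varepsilon t}\}$$
has probability at most $n_te^{-\varepsilon t}$. This tends to 0 almost surely, because $\mathbb En_t=O(t^{2d})$. Biasing by $\pi$ preserves convergence in probability. Assumption 3 therefore gives $t^{-1}\log P_{X_0X_t}(t)\to0$ in $\mathbb Q$-probability, and bounded convergence proves the claim.

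Now let $\delta_{ij}(m,t)=\|P_{j\cdot}(m+1,t)-P_{i\cdot}(m,t)\|_1$, which is non-increasing in $t$. Given the data and $X_{m-1}=i$, the mean of $2(1-\sqrt{r_m})$ equals
$$\sum_jD_{ij}(m)\sum_k\Big(\sqrt{P_{jk}(m+1,t)}-\sqrt{P_{ik}(m,t)}\Big)^2 .$$
By Cauchy–Schwarz, this is at least $\frac14\sum_jD_{ij}(m)\delta_{ij}(m,t)^2$. Put
$$g_i=\sum_jD_{ij}(1)\lim_{t\to\infty}\delta_{ij}(1,t)^2.$$
Then (2) and (3) give $t\langle\pi g\rangle/4\le o(t)$. Since $\pi>0$, the field $g$ and all its time shifts are zero almost surely.

Write $(i,m)\sim(j,m')$ if $\|P_{i\cdot}(m+1,t)-P_{j\cdot}(m'+1,t)\|_1\to0$. This is an equivalence relation. We have shown that $D_{ij}(m)>0$ implies $(i,m-1)\sim(j,m)$. Positive diagonals then give $(i,0)\sim(i,m)$ for all $m\ge0$. By Poincaré recurrence, every link $(i,j)$ is used at some time $m\ge1$, so $(i,0)\sim(j,0)$. Connectivity extends this to all pairs. ■

*Lemma 4.3:* If the weights persist, then $\langle|uP(t)|\rangle\to0$ for every integrable field $u$ with $\langle u\rangle=0$.

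*Proof:* Fix an integer $\ell$, and let $B$ range over the cubes $z+[0,\ell)^d$ with $z\in\mathbb Z^d$. The matrix
$$M_{ij}=\ell^{-d}\sum_{B\ni i,j}\frac1{|V\cap B|}$$
is stochastic. By translation invariance,
$$\langle|uM|\rangle\le\frac{\mathbb E\,\big|\sum_{i\in V\cap[0,\ell)^d}u_i\big|}{\ell^d\,\mathbb E|V\cap C|},$$
which tends to 0 as $\ell\to\infty$ by the mean ergodic theorem. By Lemma 3.1,
$$\langle|uP(t)|\rangle\le\langle|uM|\rangle+\Big\langle|u_i|\sum_jM_{ij}\|P_{i\cdot}(t)-P_{j\cdot}(t)\|_1\Big\rangle .$$
For fixed $\ell$, the last term tends to 0 by Lemma 4.2 and dominated convergence. ■

*Proof (Theorem 4.1):* Lemma 4.3 with $u=\mathbf 1-\pi$ gives $\langle|\omega(t)-\pi[t]|\rangle\to0$. With $u=x(0)-x_{ave}\mathbf 1$ it gives $e(t)\to0$. Since $\pi[t]$ has a fixed law on $(0,\infty)$, the fields $1/\omega(t)$ are tight. Hence $x(t)\to x_{ave}$ in probability. ■

When the weights vanish, most of the weight sits on heavy nodes. With independent values, a heavy node must have averaged many of them. This gives a theorem with no condition on the weights.

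*Theorem 4.2:* Under Assumptions 1–3, if the values are i.i.d., then $e(t)\to0$.

*Proof:* By Theorem 4.1 we may assume that the weights vanish. Given $\varepsilon>0$, truncate to write
$$x_i(0)-x_{ave}=u_i+u_i', \tag{4}$$
where the $u_i$ are i.i.d., centered and of finite variance $\sigma^2$, and $\mathbb E|u_i'|<\varepsilon$. Given the network and the schedule, $(uP(t))_i$ has variance $\sigma^2\sum_jP_{ji}(t)^2\le\sigma^2\omega_i(t)$. Now use $\omega=\min(\omega,1)\max(\omega,1)$ and Cauchy–Schwarz:
$$e(t)\le\varepsilon+\sigma\langle\sqrt{\omega(t)}\rangle\le\varepsilon+\sigma\sqrt{2\langle\min(\omega(t),1)\rangle}.$$
The last term tends to 0 along a subsequence, and $e(t)$ is non-increasing. ■

On a lattice with well-behaved fractions, the light nodes are also accurate most of the time.

*Theorem 4.3:* Let Assumptions 1 and 2 hold with $V=\mathbb Z^d$. Suppose that $D_{ij}(t)\ge\kappa>0$ when $|i-j|_1\le1$, and that $D_{ij}(t)=0$ otherwise. If the values are i.i.d., then
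$$\frac1T\sum_{t=1}^T\mathbb E|x_0(t)-x_{ave}|\to0.$$

*Proof:* Let $h_t(j)=P_{j0}(1-t,0)$, which has the law of $(P_{j0}(t))_j$. Since $h_{t+1}=D(-t)h_t$ as column vectors, $M_t=\max_jh_t(j)$ is non-increasing. We first show that
$$\mathbb E[-\log M_t]=o(t). \tag{5}$$

Fix an integer $n>d+1$. For $|z|_1<n$, the array
$$a_z(k,k')=-\log P_{kz,k'z}(kn+1,k'n)$$
is stationary and subadditive, and it lies between 0 and $(k'-k)n\log(1/\kappa)$. By Kingman's theorem [17], $a_z(0,k)/k$ converges almost surely and in $L^1$ to a limit $I_z$, which is invariant under the space-time shift by $(z,n)$.

For a neighbor $v$ of the origin and $k\ge3$, we have $P_{v,v+kz}(kn)\ge\kappa^{2n}e^{-a_z(1,k-1)}$. The translate of $I_z$ by $v$ is thus at most $I_z$. It has the same law, so the two are equal. By ergodicity, $I_z$ is constant.

At time $k(n-d-1)$, some site $y$ holds a fraction at least $(2kn+1)^{-d}$ of the weight that started at 0. Round each coordinate of $y/k$ toward zero to obtain $z$. Then $|z|_1<n$, and $kz$ can be reached from $y$ in the next $(d+1)k$ rounds. Hence
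$$\min_za_z(0,k)\le d\log(2kn+1)+(d+1)k\log(1/\kappa).$$
So some deterministic $z$ has $I_z\le(d+1)\log(1/\kappa)$. By stationarity, $\mathbb E[-\log M_{kn}]\le\mathbb Ea_z(0,k)$. Since $M_t$ is monotone and $n$ is arbitrary, (5) follows.

Fix an integer $m$, and call $t$ *peaked* if $\sum_jh_t(j)\le mM_t$. At such a time, fewer than $2m$ sites have $h_t>M_t/2$. Every site is then within distance $2m$ of a site where $h_t\le M_t/2$, so
$$M_{t+2m}\le(1-\kappa^{2m}/2)M_t.$$
Splitting the times into residue classes modulo $2m$, we see that at most $4m\kappa^{-2m}(-\log M_{T+2m})$ times in $[1,T]$ are peaked. By (5), this number has mean $o(T)$.

At all other times $\sum_jh_t(j)^2\le\frac1m(\sum_jh_t(j))^2$. The decomposition (4) gives
$$\mathbb E|x_0(t)-x_{ave}|\le\varepsilon+\sigma m^{-1/2}+\sigma\,\mathbb P[t\text{ is peaked}].$$
Average over $t\le T$, then let $T\to\infty$, $m\to\infty$ and $\varepsilon\to0$. ■

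## V. Two Failures

### A. False Consensus

On infinite networks a consensus need not be on the average, even for a time-invariant algorithm.

*Theorem 5.1:* In each of the following two cases, Assumptions 1–3 hold with $d=2$. The matrix $D$ does not depend on time, its nonzero entries are at least $1/20$, all links are bidirectional, and every node has at most three neighbors.

(a) There is such a network, with values in $\{0,1\}$, for which $x_{ave}=1/3$ and almost surely every $x_i(t)$ converges to the same constant $c\ge6/7$.

(b) There is such a network, with values in $\{-1,1\}$, for which $\inf_te(t)>0$.

*Proof:* We use the H-tree. Start from the unit squares with integer corners. For each $k\ge0$, group the squares of side $2^k$ into squares of side $2^{k+1}$, choosing one of the four possible grids uniformly and independently. This hierarchy is a uniform element of the 2-adic odometer, so its law is invariant and ergodic under $\mathbb Z^2$.

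In each square of side $2^{k+1}$, draw a letter H whose four tips are the centers of the four subsquares. It consists of a horizontal bar of length $2^k$ through the center and two vertical bars of length $2^k$. Place nodes along all bars at spacing $1/2$, and link consecutive nodes.

An H meets the smaller ones only at its tips, and almost surely any two unit squares lie in a common square. We therefore obtain a tree, whose leaves are the centers of the unit squares. Orient it away from the leaves. All leaves below a node are at the same distance from it, which we call its *height*. A node other than a leaf has one or two children, and this number depends only on its height.

Let $N_m$ be the number of nodes of height $m$ per unit area. Then $N_0=1$, and $N_m\le1/2$ for $m\ge1$. An H in a square of side $2^{k+1}$ has $6\cdot2^k-3$ nodes besides its tips, so
$$\sum_mN_m=1+\sum_{k\ge0}\frac{6\cdot2^k-3}{4^{k+1}}=3 .$$

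(a) Give the leaves the value 1 and all other nodes the value 0, so that $x_{ave}=1/3$. A leaf keeps $6/10$ and sends $4/10$ to its parent. Any other node keeps $1/10$, sends $8/10$ to its parent, and splits $1/10$ equally among its children.

Let $p$ be the induced Markov kernel on heights. By symmetry, all nodes of height $k$ have the same estimate, namely
$$\frac{p^t(0,k)}{\sum_mN_m\,p^t(m,k)} .$$
The function $\varphi(m)=4^{-m}$ satisfies $p\varphi=\frac7{10}\varphi$. Hence
$$q(m,k)=\frac{10}7\,p(m,k)\frac{\varphi(k)}{\varphi(m)}$$
is a Markov kernel. From $m\ge1$ it moves up with probability $2/7$ and down with probability $4/7$, and from 0 it moves up with probability $1/7$. It is irreducible, aperiodic and positive recurrent, so $q^t(m,k)$ has a positive limit that does not depend on $m$.

By dominated convergence, the estimate at height $k$ satisfies
$$\frac{q^t(0,k)}{\sum_mN_m4^{-m}q^t(m,k)}\ \longrightarrow\ c=\frac1{\sum_mN_m4^{-m}}\ \ge\ \frac1{1+1/6}=\frac67 .$$

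(b) Add a second copy of the tree, translated by $(1/4,1/4)$. Each leaf now keeps $3/10$ and sends $3/10$ to its twin. Give the first copy the value 1 and the second the value $-1$, so that $x_{ave}=0$.

Twins always have opposite sums. At a leaf, the part kept therefore cancels the part received from the twin. So the sums on the first copy stay nonnegative, and they include all the mass that has never visited a leaf. From height $m\ge1$, the chain $p$ avoids 0 forever with probability $1-8^{-m}$. Thus $e(t)\ge\frac13\sum_{m\ge1}N_m(1-8^{-m})>0$ for all $t$. ■

*Remark:* Restrict the tree in (a) to a square of side $2^k$, and let the root keep what it would send upward. This finite network has $n\sim3\cdot4^k$ nodes, so by [1] its estimates eventually reach its average, which is close to $1/3$. However, a node evolves as in the infinite tree until the influence of the root reaches it. For every $\varepsilon>0$ there is therefore a $t_0$ such that, for all large $k$, a fraction $1-\varepsilon$ of the nodes stays within $\varepsilon$ of $c$ throughout $t_0\le t\le2^k$. The false consensus lasts at least of order $\sqrt n$ rounds.

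### B. No Averaging

Independent values remove the bias, since $x_i(t)$ is then a convex combination with coefficients independent of the values. The combination may still reduce to a single term.

*Theorem 5.2:* There is a nearest-neighbor schedule on $\mathbb Z$ which satisfies Assumptions 1–3, is mixing in time, has diagonal entries at least $1/2$, and for which
$$\max_j\frac{P_{j0}(t)}{\omega_0(t)}\to1\quad\text{in probability}.$$
Consequently, for i.i.d. values, $x_0(t)$ converges in distribution to the law of $x_0(0)$.

The mechanism is a node that stops listening but keeps sending a small fraction of its data. All other weight drains from the region downstream, and this one node dictates the estimates there.

*Construction:* Let $\mu$ be a law on $\{1,2,\dots\}$ with full support, and let $\nu(b)$ be the law proportional to $\mu(b)/b$. Consider the chain which, in state $a$, is resampled from $\nu$ with probability $1/a$ and otherwise stays at $a$. It is irreducible, aperiodic and reversible for $\mu$, so its stationary version is mixing.

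Give each node $i$ two such stationary chains $A_i(t)$ and $B_i(t)$, all of them independent. Choose their laws so that, as $a\to\infty$,
$$\mathbb P[A_i(0)>a]\sim(\log\log a)^{-2},\qquad \mathbb P[B_i(0)>a]\sim(\log\log a)^{-1}.$$
Set
$$D_{i,i+1}(t)=\frac{\mathbf 1\{A_{i+1}(t)=1\}}{4A_i(t)},\qquad D_{i,i-1}(t)=\frac{\mathbf 1\{A_{i-1}(t)=B_i(t)=1\}}{4A_i(t)},$$
and put the rest of each row on the diagonal. The assumptions, the mixing property and the bound on the diagonal are immediate.

*Proof:* Let $L=\log\log t$. Call $i$ a *sleeper* if $A_i(0)>t^2$, and a *valve* if $B_i(0)>t^2$. These events have probabilities asymptotic to $L^{-2}$ and $L^{-1}$. Let $J<0$ be the nearest sleeper on the left of 0, and let $K>0$ be the nearest valve on its right. Put $W=\{J+1,\dots,K\}$ and $n=|W|$.

If $c$ is a large constant, then with probability close to 1 for large $t$, the set $W$ contains no sleeper and $n\le cL^2$. Condition on the sets of sleepers and valves, and suppose that this event holds. It suffices to work with fixed $c$. Below, "w.h.p." means with conditional probability tending to 1, uniformly in the conditioning.

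The chains remain independent under this conditioning. W.h.p. $A_J$ and $B_K$ are constant on $[0,t]$, since each is resampled there with probability at most $1/t$. Also $A_J(0)\le\exp(t^{1/8})$ w.h.p., by the choice of the tail.

*Open blocks.* Divide the rounds into consecutive blocks of $n$ rounds. A block is *open* if $A_i=1$ for all $i\in W$ throughout the block. It is *ready* if $A_i\le m:=\exp(L^{-3}\log t)$ for all $i\in W$ just before the block starts.

Since $\log\log m\sim L$, the stationary probability of $m<A_i\le t^2$ is $o(L^{-2})$. Conditioning on $i$ not being a sleeper at most doubles it. Moreover, a non-sleeper exceeds $t^2$ by time $t$ with probability at most $t\,\nu((t^2,\infty))=O(1/t)$. A union bound over $W$ shows that each block in $[1,t]$ is ready with probability $1-o(1)$.

Given the past, a ready block is open with probability at least
$$\beta=\big(\nu(1)^n/m\big)^n=t^{-o(1)}.$$
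Take any fixed family of $b\ge t^{1/8}$ blocks in $[1,t]$. By Markov's inequality, w.h.p. at least half of them are ready. The sum over the family of $\mathbf 1\{\text{open}\}-\mathbb P[\text{open}\mid\text{past}]$ has variance at most $b$, and $\beta^2b\to\infty$. So w.h.p. at least $\beta b/4$ of the blocks are open. In particular, w.h.p.:

- at least $t^{3/4}$ blocks in $[1,t]$ are open;
- some block within the last $t^{1/4}$ rounds is open.

*The weight from $J$.* Consider the path that stays at $J$ until this late open block, moves right to 0 during the block, and then stays at 0. Waiting at $J$ contributes a factor at least $(1-\frac1{2t^2})^t\ge\frac12$. The first hop contributes $1/(4A_J(0))$. Each of the at most $t^{1/4}$ later rounds contributes at least $1/4$. Hence, for large $t$,
$$P_{J0}(t)\ge\exp(-2t^{1/4}).$$

*All other weight.* During $[1,t]$, node $J$ receives nothing and node $K$ sends nothing to its left. So any other weight that is at 0 at time $t$ has stayed strictly between $J$ and $K$ throughout. In each open block, a fraction at least $4^{-n}=t^{-o(1)}$ of the weight in this interval reaches $K$. Hence
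$$\sum_{j\ne J}P_{j0}(t)\le n(1-4^{-n})^{t^{3/4}}\le\exp(-t^{1/2}).$$

The two bounds give $P_{J0}(t)/\omega_0(t)\to1$ in probability. For i.i.d. values,
$$\mathbb E|x_0(t)-x_J(0)|\le2\,\mathbb E|x_0(0)|\;\mathbb E\big[1-P_{J0}(t)/\omega_0(t)\big]\to0 .$$
Since $J$ depends only on the schedule, $x_J(0)$ has the law of $x_0(0)$. ■

By Theorem 4.1, the weights vanish in all the examples of this section. Theorem 4.2 still applies to the last one: the few nodes that hold nearly all the weight are accurate, while a typical node has averaged nothing.

## VI. One-Way Averaging

### A. Assumptions and Notations

Nodes at distance at most $r$ are neighbors. We consider the lattice $\mathbb Z^d$ with $r\ge1$. We also consider the infinite component of a supercritical Poisson geometric graph in dimension $d\ge2$, which is almost surely unique [18].

Each node has an independent Poisson clock of rate 1. When the clock rings, the node draws a uniform direction and a counter $H$ from a fixed law on $\{2,\dots,\bar H\}$. The route $\gamma$ repeatedly moves to a uniform neighbor lying further in that direction. It stops when it has $H$ nodes or when no such neighbor exists.

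As in [1], the $k$th node of the route keeps a fraction $1/(H-k+1)$ of what it holds and forwards the rest, and the last node keeps everything. The resulting matrix $D^\gamma$ has diagonal entries at least $1/\bar H$. Let $D(t)$ be the transition matrix over $(t-1,t]$ of a particle that moves according to $D^\gamma$ at each ring.

On both networks, almost surely and for all large $R$, every node within distance $R$ of the origin has at most $R^{1/4}$ nodes within distance $\bar Hr$. Averaged over the clocks, the particle therefore jumps at rate at most $R^{1/4}$ inside this ball, and each jump has length at most $\bar Hr$. So it does not explode, and taking $R=t^2$ gives Assumption 3.

Assumption 2 holds because the rounds are i.i.d. given $V$, each node lies on finitely many routes per round, and each edge is a first hop with positive probability. The network and the schedule are ergodic under translations, being built from independent randomness.

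### B. Convergence

*Corollary 6.1:* On $\mathbb Z^d$, One-Way Averaging satisfies $x(t)\to x_{ave}$ in probability for all values allowed by Assumption 1. On the infinite geometric graph, it satisfies $e(t)\to0$ for i.i.d. values.

*Proof:* The second statement is Theorem 4.2. For the first, we show that the weights persist, using a variance argument of Frasca and Hendrickx [19]. The lattice case is also close to the theory in [8].

Let $h_u(j)$ be the probability, given the routes, that a particle at $j$ at time $-u$ is at 0 at time 0. This is a finitely supported Markov process in $u$, which jumps from $h$ to $D^\gamma h$ at the rate $\lambda_\gamma$ of the route and its counter. Put $Z=\sum_jh(j)$ and $S=\sum_jh(j)^2$. At an integer time $t$, $Z$ has the law of $\omega_0(t)$.

The matrix $\sum_\gamma\lambda_\gamma(D^\gamma-I)$ is translation invariant and has zero row sums, so it also has zero column sums. Hence $Z$ has no drift, and $S$ has drift $-\sum_\gamma\lambda_\gamma\sum_iv_i^\gamma$, where
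$$v_i^\gamma=\sum_jD^\gamma_{ij}\big(h(j)-(D^\gamma h)(i)\big)^2\ \ge\ \frac1{\bar H}\big(h(i)-(D^\gamma h)(i)\big)^2 .$$
A route changes at most $\bar H$ coordinates, so the square of the jump of $Z$ is at most $\bar H^2\sum_iv_i^\gamma$. Thus $Z^2+\bar H^2S$ is a nonnegative local supermartingale, and $\mathbb E\,\omega_0(t)^2\le1+\bar H^2$.

The Paley–Zygmund inequality gives $\mathbb P[\omega_0(t)>1/2]\ge1/(4+4\bar H^2)$ for all $t$. The weights persist, and Theorem 4.1 applies. ■

## VII. Conclusion

On homogeneous infinite networks with stationary, local and connected updates, vanishing weights are the only obstruction to the convergence of Weighted Gossip. The obstruction is real. It can produce a consensus on the wrong value with a fixed matrix, and it can prevent all averaging of independent measurements. For independent measurements, a large weight still certifies an accurate estimate, and nearly all the weight ends up at accurate nodes.

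Our positive results give convergence in probability or in mean, and we have not addressed almost sure convergence. We also leave open whether the weights of One-Way Averaging persist on the infinite random geometric graph. If they do, Theorem 4.1 gives convergence at a typical node there as well.
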